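# The Least Re-solving Needed by Rolling Horizon Procedures under a Doeblin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rolling horizon procedure with horizon $T$ performs $T$ single period optimizations, or *solves*, for each decision it implements. Consider finite nonhomogeneous Markov Decision Processes with costs in $[0,\bar C]$, discount factor $\alpha\le1$ and Doeblin coefficient $\beta<1$. Alden and Smith bounded the error per period of the procedure by $(\alpha\beta)^T\bar C$. We determine how much re-solving this guarantee requires, in the worst case over all such processes, when past data are known and the next $T$ periods are accessible only through solves. The answer is exactly $(1-\alpha\beta)T$ solves per period in expectation, attained by replanning at regeneration times, and no larger finite effort improves the guarantee. For average cost we find the whole trade-off. The least error that can be guaranteed with $w$ solves per period is

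$$\bar C\max_{d=0,\dots,T}\beta^d\Big(1-w\,\frac{T-d}{T}\Big).$$

We also find the average cost trade-off for procedures whose solves ignore the states visited. These need all $T$ solves to match the Alden and Smith bound. The formulas are evaluated for a vehicle deployment problem.

---

Successive subproblems of a rolling horizon procedure share all but one of their periods, yet each is solved from scratch. Alden and Smith [1992] showed that the error of this procedure in a nonhomogeneous Markov Decision Process (MDP) falls geometrically in the horizon, with a Doeblin coefficient playing the part of a second discount factor. They compared it with the full roll of Bean, Birge, and Smith [1987], which carries out each plan to its end and so solves each period only once. The comparison raises two questions. Can any procedure guarantee a smaller error from the same forecast? Can one obtain the same guarantee with less work, perhaps through warm starts, stored cuts, or better timing?

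Later work gives upper bounds for particular rules. Zhang, Nakahira, and Qu [2025] prove geometric decay of regret under a multistep mixing condition, re-solving in every period. Chen et al. [2016] study intermediate commitment lengths in online convex optimization. Musavi et al. [2026] use regret bounds to schedule updates in time-varying MDPs, and Cheng et al. [2026] bound the regret of reusing a stored plan. Merlis [2026] shows that state dependent batches can outperform fixed ones when future realizations are observed. Lower bounds on the work of solving a single homogeneous problem are due to Chow and Tsitsiklis [1989] and Chen and Wang [2017], among others. They do not address the reuse of work across overlapping subproblems, and we know of no earlier lower bound that does so for MDPs.

We answer both questions, counting work in solves. Section 1 shows that the Alden and Smith bound depends only on how far the current plan extends at regeneration times. Replanning at those times alone keeps the bound and saves a fraction $\alpha\beta$ of the work. Section 2, which contains the main results, constructs problems on which no procedure can save more, however it randomizes or reuses earlier answers. For average cost, the construction gives the exact error at every level of effort. Section 3 applies the results to vehicle deployment. All lower bounds are worst case, and the number of states in our examples grows with the horizon and the accuracy sought.

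## 1 The Regenerative Procedure and Its Associated Error

We first fix the class of problems and the way in which work is counted.

### 1.1 The Decision Process and the Measure of Effort

There are $n<\infty$ states. In state $i$ during period $k$, a decision $x$ from a finite set $D_i^k$ costs $C_i^k(x)\in[0,\bar C]$, and the next state is drawn from the probability row vector $P_i^k(x)$. Costs in period $k$ have weight $\alpha^{k-1}$, where $0<\alpha\le1$. Fix $0<\beta<1$. We assume that

$$P_i^k(x)=\beta\tilde P_i^k(x)+(1-\beta)\lambda^k, \tag{1}$$

where $\tilde P_i^k(x)$ and $\lambda^k$ are probability vectors and $\lambda^k$ depends only on the period. Equivalently, $\sum_j\min_{i,x}P_{ij}^k(x)\ge1-\beta$, and we take $\lambda^k$ proportional to these column minima. This is the decomposition in Lemma 2.1 of Alden and Smith. (The formula for $\beta$ in their 1987 manuscript has the minimum over policies outside the sum, but the decomposition needs it inside.)

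A *problem* is any such process, of any finite size, together with an initial state. Throughout, $\gamma=\alpha\beta$.

A *solve for period $k$* takes a vector $v\in\mathbb R^n$. For every state $i$ it returns a decision minimizing

$$C_i^k(x)+\alpha P_i^k(x)v,$$

together with the cost and transition row of that decision. Ties are broken in a fixed order. A solve is thus one application of the dynamic programming operator.

A *procedure with horizon $T$* knows $\alpha$, $\beta$, $\bar C$, the states and the decision sets. In period $t$ it sees the current state $I_t$ and all data of the periods before $t$. It then performs finitely many solves for periods in $\{t,\dots,t+T-1\}$, chosen adaptively, and selects a decision. It may randomize, and its memory and other computations are free. The procedure is *scheduled* if its choice of solves does not depend on the states visited. The standard rolling horizon procedure and the full roll are both scheduled.

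Let $C_N$ be the procedure's expected discounted cost over periods $1,\dots,N$, and let $C_N^*$ be the least such cost with all data known. Let $W_N$ be the expected number of solves performed in these periods, a solve performed during period $t$ having weight $\alpha^{t-1}$. Let $\bar W_N$ be the supremum of $W_N$ over problems, and put $A_N=\sum_{t=1}^N\alpha^{t-1}$. We define

$$\text{error}=\limsup_{N\to\infty}\frac{C_N-C_N^*}{A_N},\qquad \text{effort}=\limsup_{N\to\infty}\frac{\bar W_N}{A_N}.$$

For $\alpha=1$ these are averages per period. For $\alpha<1$ they are discounted totals multiplied by $1-\alpha$. A procedure *guarantees* $\varepsilon$ if its error is at most $\varepsilon$ on every problem. In these units the standard procedure has effort $T$, and the Alden and Smith bound is $\gamma^T\bar C$.

### 1.2 The Regenerative Algorithm

To *plan* in period $t$ is to carry out backward induction over periods $t+T-1,\dots,t$ with zero terminal cost. This takes $T$ solves. A *plan follower* plans from time to time and always uses its latest plan. If that plan has expired, it takes any feasible decision.

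We choose the planning times by the splitting device of Athreya and Ney [1978] and Nummelin [1978]. Put $R_1=1$. After a transition from $i$ to $j$ under decision $x$ in period $k$, put $R_{k+1}=1$ with probability $(1-\beta)\lambda_j^k/P_{ij}^k(x)$, and otherwise put $R_{k+1}=0$. This uses only past data. Given the history through the decision in period $k$,

$$\Pr(R_{k+1}=1,\ I_{k+1}=j)=(1-\beta)\lambda_j^k,\qquad \Pr(R_{k+1}=0,\ I_{k+1}=j)=\beta\tilde P_{ij}^k(x). \tag{2}$$

Periods with $R_t=1$ are called *epochs*. By (2), the periods after the first are epochs independently, each with probability $1-\beta$.

**Regenerative Algorithm with Spacing $L$** ($1\le L\le T$)

1. Plan in period 1.
2. Follow the latest plan until the first epoch that is at least $L$ periods after it was made.
3. Plan in that epoch and return to step 2.

For comparison, the *periodic algorithm with spacing $L$* plans in periods $1,L+1,2L+1,\dots$. It is the standard procedure when $L=1$ and the full roll when $L=T$.

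### 1.3 An Error Bound for Plan Followers

Let $\ell_t\in\{0,\dots,T\}$ be the number of periods, from $t$ onward, covered by the plan in force when the decision of period $t$ is taken. The next lemma shows that only the values of $\ell_t$ at epochs enter the error bound.

**Lemma 1.1** *Every plan follower satisfies*

$$C_N-C_N^*\le\frac{\bar C}{1-\gamma}\Big(E\sum_{t=1}^N\alpha^{t-1}R_t\gamma^{\ell_t}+\alpha^N\Big).$$

The proofs of all lemmas are in the Appendix.

**Theorem 1.2** *Let $m=1/(1-\beta)$ and $1\le L\le T$.*

*(a) For $0<\alpha\le1$, the regenerative algorithm with spacing 1 has effort $(1-\gamma)T$ and guarantees $\gamma^T\bar C$.*

*(b) For $\alpha=1$, the regenerative algorithm with spacing $L$ has effort $w_L$ and guarantees $\varepsilon_L$, where*

$$w_L=\frac{T}{L-1+m},\qquad \varepsilon_L=\frac{m\beta^{T-L+1}}{L-1+m}\,\bar C.$$

*(c) For $\alpha=1$, the periodic algorithm with spacing $L$ has effort $T/L$ and guarantees $(\bar C/L)\sum_{j=T-L+1}^T\beta^j$.*

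**Proof:** (a) We have

$$\frac1{A_N}E\sum_{t=1}^N\alpha^{t-1}R_t=1-\beta+\frac{\beta}{A_N}\longrightarrow1-\gamma.$$

Each epoch has $\ell_t=T$ and uses $T$ solves, and no other period uses any. Since $\alpha^N/A_N\to0$, Lemma 1.1 gives the result.

(b) The planning times form a renewal process whose law is the same for all problems. Its mean cycle length is $L-1+m$, and each cycle uses $T$ solves. The epochs of a cycle are its first period and, each with probability $1-\beta$, the next $L-1$ periods. The expected sum of $mR_t\beta^{\ell_t}$ over a cycle is therefore

$$m\beta^T+\sum_{s=1}^{L-1}\beta^{T-s}=m\beta^{T-L+1}.$$

Apply the renewal reward theorem and Lemma 1.1.

(c) Here $\ell_t$ cycles deterministically through $T,T-1,\dots,T-L+1$, and $ER_t=1-\beta$ for $t\ge2$. Apply Lemma 1.1. ∎

## 2 A Matching Lower Bound for All Procedures

A general procedure need not follow plans. It may solve periods in any order, at any vectors, and combine the answers as it pleases. We now construct problems on which this freedom is of no use.

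### 2.1 A Decision Process That Audits the Planner

List the solves in the order performed. A *chain of length $H$* is a subsequence of solves for periods $k+H-1,\dots,k+1,k$, in that order, for some $k$. The *depth* $d_t$ is the greatest length of a chain ending with a solve for period $t$, or 0 if there is none. It is determined by the time of the decision in period $t$, and $d_t\le T$. Our first lemma bounds the depths that a given amount of work can buy.

**Lemma 2.1** *Let $\phi$ be nondecreasing on $\{0,\dots,T\}$ with $\phi(0)=0$. For every procedure and every problem,*

$$E\sum_{t=1}^N\alpha^{t-1}\phi(d_t)\le\frac{W_N}{T}\sum_{j=1}^T\phi(j).$$

We next need problems in which small depth is costly. The planner will be asked to state a value obtained by composing random functions, one from each of several coming periods. This is a form of pointer chasing (Nisan and Wigderson [1993]).

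The state cannot simply store the stated value. There would then be as many states as values, and one solve could reveal an entire function. We therefore let the values be polynomials and store only their evaluations at a random point. In each period the planner must support its statement by a statement about the next period. A false statement then leads with high probability to another false one, as in the interactive proofs of Lund et al. [1992].

**Data.** Fix an integer $K\ge1$, put $r=2K+8$, and let $q\ge\max(T+1,r+2)$ be prime. A *key* is a polynomial of degree less than $r$ over the field $\mathbb F_q$, so there are $M=q^r$ keys. The data of period $k$ are a pair $\omega_k=(\kappa_k,\pi_k)$, where $\kappa_k$ is a key and $\pi_k$ is a function from keys to keys. All of these are drawn independently and uniformly. Define keys

$$z_k^0=\kappa_k,\qquad z_k^j=\pi_k\big(z_{k+1}^{j-1}\big)\quad(1\le j\le T).$$

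**States.** A state consists of a point $u\in\mathbb F_q$ and *registers* $0,\dots,T$. Each register is *blank*, is *void*, or holds an element of $\mathbb F_q$. In every state, register $T$ is blank and at most $K$ registers are not blank. The initial state $o$ has $u=0$ and all registers blank. Thus

$$n\le q\big(1+T(q+1)\big)^K\le q^{2K+1}. \tag{3}$$

**Decisions.** A decision consists of *claims* $a_0,\dots,a_T\in\mathbb F_q$ and keys $b_1,\dots,b_T$. In period $k$ it acts as follows.

1. Certain blank registers $j$ are *filled* with $a_j$. The problem uses one of two rules. *Rule $d$* fills register $d$ if it is blank and fewer than $K$ registers are not blank. The *full rule*, used with $K=T$, fills every blank register.
2. The cost is 0 if register 0 is blank or holds $\kappa_k(u)$. Otherwise it is $\bar C$.
3. With probability $1-\beta$ the process *resets* to $o$. Otherwise a new point $u'$ is drawn uniformly and the registers shift. For $1\le j\le T$, the new register $j-1$ is blank if register $j$ is blank, holds $b_j(u')$ if register $j$ holds $\pi_k(b_j)(u)$, and is void in all other cases. The new register $T$ is blank.

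Every realization of the data is a problem satisfying (1). Its optimal cost is $C_N^*=0$. Indeed, under the decisions $a_j=z_k^j(u)$ and $b_j=z_{k+1}^{j-1}$, register $j$ in period $k$ is always blank or equal to $z_k^j(u)$.

A solve reveals little of $\pi_k$. For each state, its answer is specified by a decision, one of two costs, and the set of registers that pass the test in step 3. The number of possible answers is thus at most $e^B$, where

$$B=n(T+1)(r+2)\ln q\le nq^3\le M/q^4. \tag{4}$$

For the rest of this section, probabilities and expectations include the random data. The next lemma says that a claim beyond the planner's depth is rarely correct.

**Lemma 2.2** *Let $0\le j\le T$, and let $G_{tj}$ be the event that $d_t\le j$ and the claim $a_j$ in period $t$ equals $z_t^j(u)$, where $u$ is the current point. For every procedure of finite effort,*

$$\sum_{t=1}^N\alpha^{t-1}\Pr(G_{tj})\le\frac{2A_N+\bar W_N}{q}.$$

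An incorrect claim placed in register $j$ is charged $j$ periods later with probability close to $\beta^j$. This gives the following bound on cost.

**Lemma 2.3** *Let $F_{tj}$ be the event that register $j$ is filled in period $t$. For every procedure of finite effort and every $J\subseteq\{0,\dots,T\}$,*

$$E\,C_{N+T}\ge\bar C\sum_{j\in J}\gamma^j\Big[\sum_{t=1}^N\alpha^{t-1}\Pr(F_{tj},\ d_t\le j)-\frac{(rT+2)A_N+\bar W_N}{q}\Big].$$

### 2.2 The Trade-off between Error and Effort

**Theorem 2.4** *Let $0<\alpha\le1$, $d\in\{0,\dots,T\}$, $0\le w<\infty$ and $0<\eta<1$. Put $K=\lceil\ln(2/\eta)/\ln(1/\beta)\rceil$. For every procedure with horizon $T$ and effort at most $w$, there is a problem on which its error is at least*

$$\gamma^d\Big(1-w\,\frac{T-d}{T}-\eta\Big)\bar C.$$

*The problem has at most $\big[4((2K+8)T+2+w)/\eta\big]^{2K+1}$ states, a polynomial in $T$ and $w$ for fixed $\beta$ and $\eta$.*

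**Proof:** Use rule $d$. By Bertrand's postulate we may choose a prime $q$ between $2(rT+2+w)/\eta$ and twice that number. The bound on the number of states follows from (3).

Starting from $o$, register $d$ is blank at the beginning of every period. It goes unfilled only if $K$ registers are not blank. Since at most one is filled per period, this requires that none of the last $K$ transitions was a reset. Hence

$$\Pr(F_{td},\ d_t\le d)\ge1-\beta^K-\Pr(d_t>d).$$

Lemma 2.1, with $\phi(j)=1$ for $j>d$ and $\phi(j)=0$ otherwise, gives

$$\sum_{t=1}^N\alpha^{t-1}\Pr(d_t>d)\le\bar W_N\,\frac{T-d}{T}.$$

Apply Lemma 2.3 with $J=\{d\}$. Since $A_{N+T}/A_N\to1$,

$$\liminf_{N\to\infty}\frac{E\,C_N}{A_N}\ge\gamma^d\Big(1-w\,\frac{T-d}{T}-\beta^K-\frac{rT+2+w}{q}\Big)\bar C.$$

Each of the last two terms in the parentheses is at most $\eta/2$ in size. Now $0\le C_N/A_N\le\bar C$ and $C_N^*=0$. By the reverse Fatou lemma, the error averaged over the data is at least the stated bound. Some realization of the data therefore has at least this error. ∎

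**Corollary 2.5** *Let $0<\alpha\le1$. No procedure with horizon $T$ and finite effort guarantees less than $(\alpha\beta)^T\bar C$. The least effort with which $(\alpha\beta)^T\bar C$ can be guaranteed is exactly $(1-\alpha\beta)T$.*

**Proof:** Let $\eta\to0$ in Theorem 2.4. The choice $d=T$ gives the first statement. The choice $d=T-1$ gives the lower bound $\gamma^{T-1}(1-w/T)\bar C$, which exceeds $\gamma^T\bar C$ when $w<(1-\gamma)T$. Theorem 1.2(a) shows that effort $(1-\gamma)T$ suffices. ∎

For average cost, the bounds meet at every level of effort.

**Theorem 2.6** *Let $\alpha=1$ and $0\le w<\infty$.*

*(a) The least error guaranteed by a procedure with horizon $T$ and effort at most $w$ is*

$$\varepsilon^*(w)=\bar C\max_{d=0,\dots,T}\beta^d\Big(1-w\,\frac{T-d}{T}\Big).$$

*(b) Among scheduled procedures it is*

$$\varepsilon_s^*(w)=\bar C\max_{d=0,\dots,T}\Big(\beta^d-\frac wT\sum_{j=d}^T(\beta^d-\beta^j)\Big).$$

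*In particular, a scheduled procedure needs effort $T$ to guarantee $\beta^T\bar C$.*

**Proof:** Write $f_d(w)$ and $g_d(w)$ for the $d$th terms in (a) and (b), including the factor $\bar C$. Both are affine in $w$. An initial coin toss between two procedures attains any convex combination of their efforts and guarantees. The procedure that never solves has effort 0 and guarantees $\bar C$.

(a) Theorem 2.4 gives the lower bound. For the upper bound, the identity $m-1=m\beta$ yields

$$f_{T-L+1}(w_L)=f_{T-L}(w_L)=\varepsilon_L\qquad(1\le L\le T).$$

By Theorem 1.2(b), mixing spacings $L$ and $L+1$ therefore attains $f_{T-L}(w)$ on $[w_{L+1},w_L]$. Mixing spacing $T$ with never solving attains $f_0(w)$ on $[0,w_T]$. Spacing 1 attains $f_T(w)$ for $w\ge w_1$. In every case the guarantee is at most $\max_d f_d(w)$.

(b) Both $g_{T-L+1}(T/L)$ and $g_{T-L}(T/L)$ equal the guarantee in Theorem 1.2(c). Also $g_0(0)=\bar C$ and $g_T\equiv\beta^T\bar C$. The same mixing argument, applied to periodic algorithms, gives the upper bound.

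For the lower bound use the full rule. Register $T$ is filled in every period. The others are filled in period 1 and after each reset. For a scheduled procedure, $d_t$ is a function of the data and the procedure's own randomization, so it is independent of the resets. Thus

$$\sum_{j=0}^T\beta^j\Pr(F_{tj},\ d_t\le j)\ge E\Big[(1-\beta)\sum_{j=d_t}^{T-1}\beta^j+\beta^T\Big]=E\,\beta^{d_t}.$$

Fix $d$ and put $\phi(j)=\max(\beta^d-\beta^j,0)$, so that $\beta^{d_t}\ge\beta^d-\phi(d_t)$. Apply Lemma 2.1, Lemma 2.3 with $J=\{0,\dots,T\}$, and the reverse Fatou lemma. Some realization has error at least

$$g_d(w)-\bar C\,(T+1)(rT+2+w)/q.$$

Let $q\to\infty$. Finally, $g_{T-1}(w)>\beta^T\bar C$ whenever $w<T$. ∎

Part (b) settles the comparison between the standard and full rolls for average cost in this model. Both are optimal among scheduled procedures for the effort they use, as is every periodic spacing between them. Any further saving requires watching the state.

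Part (a) shows a transition at one solve per period. With $d_0=T(1-1/w)$, we have $f_d(w)=\bar C(w/T)(d-d_0)\beta^d$. Fix $\beta$ and $w$, and let $T$ grow.

- If $w<1$, then $\varepsilon^*(w)$ stays at or above $(1-w)\bar C$.
- If $w=1$, it is of order $1/T$.
- If $w>1$, it is of order $\beta^{T(1-1/w)}/T$.

A budget of $w>1$ solves per period thus forfeits, in the exponent, a fraction $1/w$ of the forecast.

The lower bounds use only two properties of a solve: it concerns a single period, and its answer satisfies $B\le M/q^4$. Fix an integer $p\ge1$. Suppose the planner may also ask, at the price of a solve, any question about one period in its horizon that has at most $\exp(n^p)$ possible answers. Taking $r=p(2K+1)+8$ preserves $B\le M/q^4$, so Corollary 2.5 and Theorem 2.6 hold unchanged.

The results do not bound the running time of a planner that reads and stores the full data of every period. We have also not determined the trade-off for a fixed number of states, or the exact discounted error below effort $(1-\alpha\beta)T$.

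## 3 An Application to Vehicle Deployment

Alden and Smith study five vehicles serving three stations under the average cost criterion. With at most three vehicles assigned to any station, they obtain $\beta=0.7106$ from the column minima in (1). Their cost bound is $\bar C=1350$ dollars, and they select a horizon of $T=14$ days. We take these figures as given.

The standard procedure uses 14 solves per day and guarantees an error of 11.30 dollars per day. The regenerative algorithm with spacing 1 has the same guarantee. It replans once every 3.46 days on average and so uses about 4.05 solves per day. Table 1 gives the two trade-offs of Theorem 2.6. Each entry is attainable for the vehicle problem and cannot be improved over the class of problems with these parameters. The actual error on the vehicle problem may be smaller.

**Table 1: Least Guaranteed Error in Dollars per Day**

| Solves per day | Scheduled procedures | All procedures |
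|---|---|---|
| 1 | 234.79 | 103.80 |
| 2 | 39.36 | 18.99 |
| 3.5 | 20.27 | 11.93 |
| 4.0516 | 18.50 | 11.30 |
| 7 | 13.60 | 11.30 |
| 14 | 11.30 | 11.30 |

The saving grows as the Doeblin condition weakens. A guarantee of $f\bar C$, with $0<f<1$, requires horizon $T=\lceil\ln f/\ln\beta\rceil$, which is unbounded as $\beta\to1$. Since $1-\beta\le\ln(1/\beta)$, however, the effort needed at that horizon satisfies

$$(1-\beta)T\le\ln(1/f)+1$$

for every $\beta$. Without the assignment limit, Alden and Smith find $\beta=0.9606$, and $f=0.01$ calls for 115 days. The standard procedure then needs 115 solves per day, while the regenerative algorithm needs 4.53.

## Appendix

**Proof of Lemma 1.1:** We use the equivalent process of Alden and Smith, a reduction that in the homogeneous case goes back to Ross [1968]. Let $\mathbf 1$ be the vector of ones, put $\bar V=\bar C/(1-\gamma)$, and define

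$$\Gamma_k(v)_i=\min_x\{C_i^k(x)+\gamma\tilde P_i^k(x)v\}.$$

This operator is monotone, maps $[0,\bar V]^n$ into itself, and satisfies $\Gamma_k(v+c\mathbf 1)=\Gamma_k(v)+\gamma c\mathbf 1$. For $h\ge t$ put

$$V_t^h=\Gamma_t\cdots\Gamma_{h-1}(0),\qquad U_t^h=\Gamma_t\cdots\Gamma_{h-1}(\bar V\mathbf 1)=V_t^h+\gamma^{h-t}\bar V\mathbf 1.$$

As $h$ grows, $U_t^h$ decreases, and $V_t^h$ increases to a limit $V_t$ with $V_t=\Gamma_t(V_{t+1})$.

By (1), $\alpha P_i^k(x)v=\gamma\tilde P_i^k(x)v+\alpha(1-\beta)\lambda^kv$, and the last term depends on neither $i$ nor $x$. Consider a plan whose last period is $h-1$. By backward induction, its value vector for period $k$ differs from $U_k^h$ by a multiple of $\mathbf 1$, and its decisions attain the minima in $\Gamma_k(U_{k+1}^h)$.

Put $h_t=t+\ell_t$, which is nondecreasing in $t$. Let $Y_t=U_t^{h_t}(I_t)$, and let $c_t$ be the cost in period $t$. Then

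$$E\big[c_t+\alpha(1-R_{t+1})Y_{t+1}\big]\le E\,Y_t.$$

To see this, condition on the history through the decision in period $t$. If $\ell_t\ge1$, use (2) and $Y_{t+1}\le U_{t+1}^{h_t}(I_{t+1})$. If $\ell_t=0$, use $Y_{t+1}\le\bar V$ and $Y_t=\bar V=\bar C+\gamma\bar V$.

Multiply by $\alpha^{t-1}$ and sum. Since $0\le Y_t\le V_t(I_t)+\gamma^{\ell_t}\bar V$,

$$C_N\le E\sum_{t=1}^N\alpha^{t-1}R_tY_t\le Z_N+\bar V\,E\sum_{t=1}^N\alpha^{t-1}R_t\gamma^{\ell_t},$$

where, by (2),

$$Z_N=E\sum_{t=1}^N\alpha^{t-1}R_tV_t(I_t)=V_1(I_1)+(1-\beta)\sum_{t=2}^N\alpha^{t-1}\lambda^{t-1}V_t.$$

The quantity $Z_N$ is the same for all strategies. Under any strategy, with epochs generated in the same way, the equation $V_t=\Gamma_t(V_{t+1})$ gives

$$E\big[c_t+\alpha(1-R_{t+1})V_{t+1}(I_{t+1})\big]\ge E\,V_t(I_t).$$

Summing as before yields $C_N^*\ge Z_N-\alpha^N\bar V$. Subtraction completes the proof. ∎

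**Proof of Lemma 2.1:** Fix a sample path. Give each solve for period $k$ the *label* $k+H$, where $H$ is the greatest length of a chain ending at that solve.

Suppose $d_t\ge1$, and take a chain of length $d_t$ ending with a solve for period $t$. Each of its members has label at least $t+d_t$. If one had a larger label, we could replace the part of the chain up to that member by a longer chain, contradicting the definition of $d_t$. Hence at least $d_t$ solves with label exactly $t+d_t$ are performed by period $t$.

Group the periods $t\le N$ with $d_t\ge1$ by the value of $t+d_t$. Let $s$ be the first period of a group and put $H=d_s$. The depths in the group are distinct elements of $\{1,\dots,H\}$. Since $\phi$ is nonnegative and nondecreasing, the group contributes to $\sum_t\alpha^{t-1}\phi(d_t)$ at most

$$\alpha^{s-1}\sum_{j=1}^H\phi(j)\le\alpha^{s-1}H\cdot\frac1T\sum_{j=1}^T\phi(j).$$

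The solves with label $s+H$ performed by period $s$ have total weight at least $\alpha^{s-1}H$. Different groups have different labels. Sum over groups and take expectations. ∎

**Proof of Lemma 2.2:** We adapt the round by round argument for pointer chasing to an adaptive order of solves. Fix $t$ and $j$, and put $h=t+j$. Let $Q_{kt}$ be the number of solves for period $k$ performed by the time of the decision in period $t$.

Condition on $\omega_1,\dots,\omega_{t-1}$, on the procedure's randomization, and on the random draws that determine all resets and new points. The remaining data are still independent and uniform on the set $\Omega$ of pairs $(\kappa,\pi)$. Up to its decision in period $t$, the procedure is now a finite deterministic tree. Each internal node is a solve for one period $k\ge t$ and has at most $e^B$ children. Each leaf determines the state and the decision in period $t$.

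An answer about period $k$ restricts only $\omega_k$. The data that reach a node $\nu$ therefore form a product set, with factors $\Omega_k(\nu)\subseteq\Omega$. Given that $\nu$ is reached, the $\omega_k$ are independent and uniform on these factors.

At a solve for period $k$, the expected increase in $\ln(|\Omega|/|\Omega_k|)$ equals the entropy of the answer, which is at most $B$. Other solves leave $\Omega_k$ unchanged. Since the factors shrink along the path, any node $\nu$ selected from the realized path satisfies

$$E\ln\frac{|\Omega|}{|\Omega_k(\nu)|}\le B\,EQ_{kt}. \tag{5}$$

For a nonempty $X\subseteq\Omega$ and a key $b$, let $\rho_X(b)$ be the total variation distance of $\pi(b)$ from the uniform law when $(\kappa,\pi)$ is uniform on $X$. Subadditivity of entropy gives

$$\sum_b\big(\ln M-\operatorname{Ent}\pi(b)\big)\le\ln\frac{|\Omega|}{|X|}.$$

By Pinsker's inequality and concavity of the square root,

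$$\frac1M\sum_b\rho_X(b)\le\sqrt{\frac1{2M}\ln\frac{|\Omega|}{|X|}}. \tag{6}$$

Let $\nu_h$ be the first node on the path that solves period $h$. For $k=h-1,\dots,t$, let $\nu_k$ be the first node after $\nu_{k+1}$ that solves period $k$. Whenever there is no such node, take the leaf.

Put $\zeta_k=z_k^{h-k}$. Let $\mathcal G_k$ be the $\sigma$-field generated by the node $\nu_k$, before its answer is given, and by $\omega_{k+1},\dots,\omega_h$. Whether a node is $\nu_k$ is determined by its position in the tree. Hence, given $\mathcal G_k$, the pair $\omega_k$ is uniform on $\Omega_k(\nu_k)$. Let $\delta_k$ be the expected total variation distance between the conditional law of $\zeta_k$ given $\mathcal G_k$ and the uniform law.

No solve for period $h$ precedes $\nu_h$, and $\zeta_h=\kappa_h$. Thus $\delta_h=0$.

For $k<h$, no answer about period $k$ is received between $\nu_{k+1}$ and $\nu_k$. The set $X=\Omega_k(\nu_k)=\Omega_k(\nu_{k+1})$ is therefore $\mathcal G_{k+1}$-measurable. Also $\zeta_k=\pi_k(\zeta_{k+1})$, and $\zeta_{k+1}$ is $\mathcal G_k$-measurable. Using $0\le\rho_X\le1$, and then (5), (6) and Jensen's inequality, we obtain

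$$\delta_k=E\,\rho_X(\zeta_{k+1})\le\delta_{k+1}+E\,\frac1M\sum_b\rho_X(b)\le\delta_{k+1}+\sqrt{\frac{B\,EQ_{kt}}{2M}}.$$

If $d_t\le j$, then $\nu_t$ is a leaf, since otherwise $\nu_h,\dots,\nu_t$ would be a chain of length $j+1$. The event that $\nu_t$ is a leaf belongs to $\mathcal G_t$, and on it $\nu_t$ determines both $u$ and $a_j$. A uniform key takes a specified value at a specified point with probability $1/q$. By (4) and the inequality $\sqrt x\le1+x$,

$$\Pr(G_{tj})\le\frac1q+\delta_t\le\frac1q+\frac1{q^2}\sum_{k=t}^{t+T-1}(1+EQ_{kt}).$$

The outer inequality is linear in the conditional expectations, so it persists when the initial conditioning is removed.

A solve for period $k$ performed during period $s$ is counted on the right only for $s\le t\le k$. There are at most $T$ such values of $t$, and each has $\alpha^{t-1}\le\alpha^{s-1}$. Since $T\le q$,

$$\sum_{t=1}^N\alpha^{t-1}\Pr(G_{tj})\le\frac{A_N}q+\frac{T(A_N+\bar W_N)}{q^2}\le\frac{2A_N+\bar W_N}{q}.\qquad∎$$

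**Proof of Lemma 2.3:** Call register $j$ *false* in period $k$ if, after filling, it is neither blank nor equal to $z_k^j(u)$. In particular, a void register is false. The cost in period $k$ is $\bar C$ exactly when register 0 is false.

Condition on all the data and on the history through the decision in period $k$. Suppose that register $j\ge1$ is false and that no reset occurs. If the register fails the test in step 3, the new register $j-1$ is void. If it passes, then

$$\pi_k(b_j)(u)\ne z_k^j(u)=\pi_k\big(z_{k+1}^{j-1}\big)(u),$$

so $b_j\ne z_{k+1}^{j-1}$. Distinct keys agree at fewer than $r$ points, and $u'$ is uniform. In either case the new register $j-1$ is false with probability at least $1-r/q$. It is not blank, so it is not refilled.

Let $S_{tj}$ be the event that register $j$ is filled in period $t$, none of the next $j$ transitions is a reset, and the cost in period $t+j$ is $\bar C$. A register filled on the event $\{d_t\le j\}\setminus G_{tj}$ is false. Iterating the preceding estimate and using $(1-r/q)^j\ge1-rT/q$, we get

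$$\Pr(S_{tj})\ge\beta^j\Big[\Pr(F_{tj},\ d_t\le j)-\Pr(G_{tj})-\frac{rT}q\Big].$$

Events $S_{tj}$ with the same value of $t+j$ are disjoint. Indeed, on $S_{tj}$ register $j-s$ is not blank at the beginning of period $t+s$ for $1\le s\le j$, and so it cannot be filled then. Therefore

$$E\,C_{N+T}\ge\bar C\sum_{j\in J}\sum_{t=1}^N\alpha^{t+j-1}\Pr(S_{tj}).$$

Substituting the bound on $\Pr(S_{tj})$ and applying Lemma 2.2 proves the lemma. ∎
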